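# A Square-Root Law for Estimating Mutual Information of Many Attribute Pairs from Per-Attribute Indexes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The estimator IMIE of Vollmer and Böhm approximates the nearest-neighbor (KSG) estimate of Mutual Information while storing only one sorted array per attribute. With $n$ records, it spends about $\sqrt n$ time on each attribute pair. We determine how far this cost can be reduced when many pairs are requested together. Suppose that attribute $a$ occurs in $\deg a$ requested pairs, and let

$$\Phi=\sum_a\sqrt{n\cdot\min(\deg a,\,n)}.$$

We fix the number of neighbors and assume that no attribute repeats a value. We give an estimator with additive error $\epsilon$ that makes $\tilde O(\Phi/\epsilon)$ expected probes to the sorted arrays. Conversely, for every $\delta>0$ there is a constant $\epsilon>0$ for which $\Phi\cdot n^{-\delta}$ probes are necessary in the worst case, for large $n$. This holds for every set of pairs, even if each attribute has an arbitrary index of polynomial size with $O(\log n)$-bit words. For all pairs of $d\le n$ indexed attributes and a sufficiently small constant error, the optimal time is therefore $d^{3/2}\sqrt n$, up to $n^{\delta}$ and logarithmic factors. IMIE needs $d^2\sqrt n$, and reading the data needs $dn$.

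## 1 INTRODUCTION

**Motivation.** The estimator of Kraskov, Stögbauer and Grassberger (KSG) [8] measures Mutual Information (MI) with nearest neighbors in the plane. Standard implementations build a search tree for every attribute pair. Vollmer and Böhm [16] showed that one sorted array per attribute is enough. Their estimator IMIE samples the terms of the KSG sum, and each term takes $O(\sqrt n)$ amortized time on any data. The sorting is shared between pairs, but the searches are not. Two scenarios raise the question of whether the searches can be shared too.

*Scenario 1.* An analyst selects $d$ indexed columns and asks for their MI matrix. Treating the pairs separately costs about $d^2\sqrt n$. A method that first reads the columns costs at least $dn$. For $d=\sqrt n$, both amounts are $n^{3/2}$.

*Scenario 2.* A feature selection routine compares $d$ indexed columns with a single target. Separate treatment costs about $d\sqrt n$, although every pair involves the same target.

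We show that $n^{5/4}$ is the right cost in the first example, and that essentially nothing can be saved in the second. Both are cases of one rule: an attribute that occurs in $\Delta\le n$ requested pairs adds about $\sqrt{n\Delta}$ probes to the total.

**Challenges.** A shared sample must contain whole neighborhoods. It therefore consists of strips, and the records in a strip may have very similar KSG terms. Moreover, a neighborhood may span few ranks in one attribute and almost all ranks in the other.

For the lower bound, one cannot add up bounds for single pairs, because our estimator beats their sum. We need data on which one attribute could depend on any of its partners, and on which ruling this out is expensive for every index.

**Contributions.** Our results concern a fixed number $k$ of neighbors and attributes without repeated values. Errors are measured against the KSG value, and each pair must be answered correctly with probability $2/3$. The notation $\tilde O$ hides powers of $\log n$.

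*Quality of Estimation.* Section 4 presents an unbiased estimator that handles all requested pairs together. It has an explicit variance bound and can be refined until it is exact.

*Complexity.* Section 5 shows that error $\epsilon\le1$ takes $\tilde O(\Phi/\epsilon)$ expected probes and $\tilde O(\Phi/\epsilon+d^2/\epsilon^2)$ expected time, given only the arrays of IMIE.

*Lower Bound.* Section 6 contains our main result. For each $\delta>0$, a sufficiently small constant error requires $\Phi\cdot n^{-\delta}$ probes in the worst case, for large $n$. This holds for every set of pairs and all per-attribute indexes in the model of Section 3.

## 2 RELATED WORK

**Computing the KSG.** Vollmer, Rutter and Böhm [17] show that exact evaluation for one pair takes $\Theta(n\log n)$ time. Their lower bound covers neither approximation nor indexed data. The closest work is IMIE [16], from which we take the setting and the quadrant argument in Lemma 4.1. Santos, Korn and Freire [13] estimate MI across tables from sampling sketches. We know of no earlier bounds that describe how the cost of per-attribute indexes depends on the set of requested pairs.

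**Sampling Pairs.** Our estimator combines two known ideas. Amossen, Campagna and Pagh [1] and Kutzkov and Pagh [9] sample pairs by comparing hash values, so that the sampled pairs can be listed without inspecting the others. Gopalan et al. [6] reduce variance in two-party estimation by removing row and column effects. We use two sampling rates, whose ratio is set by the degrees of the attributes.

**Communication Complexity.** Göös and Jain [4] prove an $\Omega(n^{1/12})$ bound for a gap problem on repeated value pairs in two separately held columns. Yang and Zhang [18] obtain $\tilde\Omega(n^{1/4})$ for finding such a repetition. Andoni, Malkin and Nosatzki [2] study two-party independence testing and give a one-way lower bound. These results concern one pair of discrete columns.

Our proof uses the standard translation of probes into communication [10]. The hidden parities in our construction resemble those of Verbin and Yu [15]. The decomposition in Lemma 6.4 is of the kind used by Göös et al. [5]. The comparison with inputs that have more intersections follows ideas of Razborov [12] and Klauck [7]. We prove the versions that we need.

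## 3 FUNDAMENTALS

**Estimation.** A table has $n>k$ records and $d$ attributes, each with $n$ distinct values. Two attributes $a,b$ turn each record $p$ into a point $(x_p,y_p)$. We use the maximum norm and break distance ties by record number. Let $r(p)$ be the distance from $p$ to its $k$-th nearest neighbor, and let $Q(p)$ be the closed square of radius $r(p)$ around $p$.

Let $\delta^x(p)$ be the largest $x$-distance from $p$ to one of its $k$ nearest neighbors. The marginal count $MC^x(p)$ is the number of other records within $x$-distance $\delta^x(p)$. Define $\delta^y$ and $MC^y$ likewise. With the digamma function $\psi$, the KSG estimate used in [16] is

$$\hat I(a,b)=\psi(n)+\psi(k)-\frac1k-\frac1n\sum_p\Psi(p),\qquad \Psi(p)=\psi(MC^x(p))+\psi(MC^y(p)).\tag{1}$$

Both counts lie between $1$ and $n$, so $|\Psi(p)|\le2\ln n$.

**Indexes.** The requested pairs are the edges of a graph $G$ on the attributes, and $\Phi=\Phi(G)$ is the sum defined in the abstract. Each attribute is stored in an *index* computed from that attribute alone. A *probe* reads one word of one index.

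Our estimator needs only the values, one per word, and their sorted order. We count arithmetic operations and draws of uniform or geometric random variables at unit cost.

The lower bound permits any index whose words and addresses have $O(\log n)$ bits. The indexes may depend on $G$ and on random bits shared with the estimator. Their construction is free, as is all computation other than probing.

## 4 JOINT ESTIMATION

We first regroup the sum in Equation 1 into boxes that can be evaluated locally. We then sample boxes for many pairs at once.

### 4.1 Windows and Boxes

For a rank $c\in\{1,\dots,n\}$, let $2^v$ be the largest power of two dividing $c$. The *window* $W_a(c)$ consists of the records whose rank in attribute $a$ lies strictly between $c-2^v$ and $c+2^v$. Windows with the same $v$ are disjoint. Hence a record lies in at most $H=\lfloor\log_2n\rfloor+1$ windows of each attribute.

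Fix a pair $a,b$. The ranks of the values in $[x_p-r(p),x_p+r(p)]$ form a nonempty interval. Exactly one of them, say $c$, is divisible by the highest power of two. The interval contains neither $c-2^v$ nor $c+2^v$, so its records belong to $W_a(c)$. Define $c'$ in the same way for $b$. We call $(c,c')$ the *anchor* of $Q(p)$.

The *box* $(c,c')$ is the set $W_a(c)\cap W_b(c')$. Let $S(c,c')$ be the sum of $\Psi(p)$ over all $p$ whose square has anchor $(c,c')$. Thus $\sum_p\Psi(p)=\sum_{c,c'}S(c,c')$.

**Lemma 4.1.** *At most $4k+2$ squares share an anchor. Consequently, $\sum_{c,c'}S(c,c')^2\le4(4k+2)\,n\ln^2n$.*

*Proof.* All squares with anchor $(c,c')$ contain the point $z$ whose coordinates are the values of ranks $c$ and $c'$. At most two records lie on the axis-parallel lines through $z$.

Suppose that an open quadrant at $z$ holds the centers of $k+1$ such squares. Let $p$ be the center farthest from $z$. The other $k$ centers are strictly closer to $p$ than $z$ is. So $z\notin Q(p)$, a contradiction. The second claim follows from the Cauchy–Schwarz inequality. □

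**Lemma 4.2.** *Given the list of the $t\ge1$ records in a box, $S(c,c')$ can be computed with $O(t\log n)$ time and probes.*

*Proof.* If $t\le k$, the sum is zero. Otherwise, compute the $k$-th neighbor distance $r'(p)\ge r(p)$ of every record within the list. For fixed $k$, this takes $O(t\log t)$ time in the plane [3, 14]. Use binary search to test whether the square of radius $r'(p)$ has anchor $(c,c')$.

If it does, all records in that square belong to the box, so $r'(p)=r(p)$. Conversely, if $Q(p)$ has this anchor, then all its records belong to the box, and $p$ passes the test. For each of the at most $4k+2$ records that pass, scan the list for its neighbors and find its marginal counts by binary search. □

### 4.2 Sampling Boxes

Let $L\ge1$ be an integer and $0<\theta\le1/L$. Give each rank $c$ of each attribute $a$ an independent *color* $\chi_a(c)$. Each of the colors $1,\dots,L$ has probability $\theta$, and color $0$ has the remaining probability. A box whose ranks have colors $i$ and $j$ receives the weight

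$$\omega(i,j)=\frac{\mathbf 1[i=j\ne0]}{L\theta^2}+\frac{\mathbf 1[i=1]}{\theta}\left(1-\frac{\mathbf 1[j\ne0]}{L\theta}\right)+\frac{\mathbf 1[j=1]}{\theta}\left(1-\frac{\mathbf 1[i\ne0]}{L\theta}\right).\tag{2}$$

Our estimate is

$$\tilde I(a,b)=\psi(n)+\psi(k)-\frac1k-\frac1n\sum_{c,c'}\omega(\chi_a(c),\chi_b(c'))\,S(c,c').\tag{3}$$

A box matters only if its colors are equal and nonzero, or if one of them is $1$. Algorithm 1 lists all records of these boxes for a set $E'$ of pairs. Windows with a nonzero color are read once per attribute. Only windows of color $1$ are scanned again for each pair.

```
Algorithm 1: Estimate(E', L, θ)
1  for each attribute a that occurs in E':
       draw the ranks c with χ_a(c) ≠ 0, and their colors
       for each such c and each p in W_a(c):
           put the entry (a,c) into bucket (p, χ_a(c))
2  for each two entries (a,c), (b,c') in a bucket (p,i):
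       if {a,b} is in E', add p to the list of its box (c,c')
3  for each {a,b} in E', in both orders:
       for each c with χ_a(c) = 1 and each p in W_a(c):
           add p to the list of every box (c,c') with p in W_b(c')
4  remove duplicates and evaluate each nonempty list (Lemma 4.2)
5  return Equation 3 for each pair in E'
```

*Example 4.3.* Let $L=2$ and $\theta=1/4$. The colors $0,1,2$ have probabilities $1/2,1/4,1/4$. The rows of $\omega$ are $(0,4,0)$, $(4,0,-4)$ and $(0,-4,8)$. Every row has mean $1$, so the color of a single window does not change the expected estimate.

### 4.3 Statistical Quality

The quantity $m=nL\theta^2$ plays the role of the number of iterations in IMIE.

**Theorem 4.4.** *For every table and every pair,*

$$\mathbb E\,\tilde I(a,b)=\hat I(a,b),\qquad \operatorname{Var}\tilde I(a,b)\le\frac{36(4k+2)\ln^2n}{m}.$$

*If $L=\theta=1$, then $\tilde I(a,b)=\hat I(a,b)$.*

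*Proof.* Fix $i$ and average Equation 2 over the random color $j$. The three terms have means $\mathbf 1[i\ne0]/(L\theta)$, $0$ and $1-\mathbf 1[i\ne0]/(L\theta)$. These add up to $1$, and the same holds with $i$ and $j$ exchanged. This gives unbiasedness.

Two distinct boxes differ in at least one rank. Condition on all colors except the color of that rank in the first box. The weight of the second box is then fixed, and the weight of the first has mean $1$. So the weights are pairwise uncorrelated.

Each term of Equation 2 has second moment at most $1/(L\theta^2)$. Hence $\mathbb E\omega^2\le9/(L\theta^2)$, and Lemma 4.1 gives the variance bound. If $L=\theta=1$, all weights equal $1$. □

For iterative use, double $m$ until it reaches $n$, and take the median of $O(\log(dn/\alpha))$ runs at each stage. By the inequalities of Chebyshev and Hoeffding, with probability $1-\alpha$ all pairs have error at most $12\sqrt{(4k+2)/m}\,\ln n$ at all stages. These intervals remain valid under any stopping rule.

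## 5 TIME COMPLEXITY

We bound the cost of one call and then choose the parameters from the degrees in $G$.

**Lemma 5.1.** *Let $V'$ be the set of attributes in $E'$, and let $m=nL\theta^2\ge1$. In expectation, Algorithm 1 makes*

$$O\left(\big(|V'|\sqrt{nmL}+|E'|\sqrt{nm/L}\,\big)\log^3n\right)$$

*probes. Its expected time obeys the same bound plus $O(d^2m\log^2n)$.*

*Proof.* Generate the ranks with nonzero color by geometric jumps. Keep colors, buckets and the lists of each pair in search trees.

In expectation, Line 1 creates at most $nHL\theta=H\sqrt{nmL}$ entries per attribute. Line 3 makes at most $2nH^2\theta=2H^2\sqrt{nm/L}$ insertions per pair. Line 2 makes at most $nH^2L\theta^2\le nH^2\theta$ insertions per pair. Each entry or insertion costs $O(\log n)$, including its share of Lines 4 and 5.

Line 2 also inspects combinations that are not requested. Two distinct windows share a nonzero color with probability $L\theta^2$. So it inspects at most $n(dH)^2L\theta^2=d^2H^2m$ combinations in expectation. With an adjacency matrix, each takes constant time and no probe. □

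Given $1\le m\le n$, divide the edges of $G$ into classes. For a power of two $\Delta$, the class $E_\Delta$ holds the pairs with $\Delta\le\min(\deg a,\deg b,n)<2\Delta$. Run Algorithm 1 on $E_\Delta$ with

$$L=\min(\Delta,\lfloor n/m\rfloor),\qquad\theta=\sqrt{m/(nL)}.$$

These choices satisfy $L\theta\le1$.

**Theorem 5.2.** *Fix $k$, and let $0<\epsilon\le1$. Given the sorted arrays, all pairs of $G$ can be estimated so that each has error at most $\epsilon$ with probability at least $2/3$. The expected number of probes is $O(\Phi\,\epsilon^{-1}\log^4n)$. The expected time is $O(\Phi\,\epsilon^{-1}\log^4n+d^2\epsilon^{-2}\log^5n)$.*

*Proof.* An attribute $a$ occurs only in classes with $\Delta\le\min(\deg a,n)$. The terms $|V'|\sqrt{nmL}$ therefore add up to $O(\sqrt m\,\Phi)$, by a geometric series.

If $\Delta\le n/(2m)$, then $L=\Delta$, and every pair in $E_\Delta$ has an endpoint of degree in $[\Delta,2\Delta)$. Charge the pair to that endpoint. It receives at most $2\Delta\sqrt{nm/\Delta}=2\sqrt{nm\Delta}$. These charges also add up to $O(\sqrt m\,\Phi)$.

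If $\Delta>n/(2m)$, every attribute of the class satisfies $n\le\sqrt{2mn\min(\deg a,n)}$. We copy all these attributes to working memory with $O(\sqrt m\,\Phi)$ probes in total, after which these classes need no probes. Since $L\ge n/(2m)$, their term per pair is $\sqrt{nm/L}=O(m)$.

There are at most $H$ classes. So the totals are $O(\sqrt m\,\Phi\log^3n)$ probes and $O((\sqrt m\,\Phi+md^2)\log^3n)$ time. Choose $m=\min(n,\,108(4k+2)\epsilon^{-2}\ln^2n)$, and apply Theorem 4.4 with Chebyshev's inequality. □

## 6 LOWER BOUND

We construct two distributions with different KSG values. In the first, the two attributes are drawn independently. We then show that the index of an attribute with $D$ partners must be probed nearly $\sqrt{nD}$ times to exclude the second distribution for all of them.

Fix $k$ and $0<\delta<1$, and set $s=\lceil40/\delta\rceil$. Constants may depend on $k$ and $s$, and $C$ denotes a sufficiently large one. For integers $q\ge w$, put

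$$N=qw,\qquad K=\lceil N^{2/s}\rceil,\qquad A=w/K^4,\qquad B=q/K^4.\tag{4}$$

We assume that $N$ is large and that $w\ge K^5$. Thus $B\ge A\ge K$. The values of $q$ and $w$ are chosen in the proof of Theorem 6.7.

### 6.1 Data

There are $s$ *layers* with $2N$ *items* each. Item $l$ has values $x_l\in\{1,\dots,q\}$ and $y_l\in\{\pm1,\dots,\pm w\}$. It lies in the *cell* $(x_l,|y_l|)$ and carries the sign of $y_l$. A cell is *vacant* if it has no negative item. Let $V(x,y)$ be the fraction of the $N$ cells that are vacant.

Under the distribution $\mu_0$, all values are independent and uniform. To sample from $\mu_1$, start with $\mu_0$ and mark a uniformly random half of each layer. Call a cell *simple* if it has exactly one marked item from every layer. In each simple cell, reset the sign of the marked item from layer $s$ so that the $s$ marked signs have product $-1$.

An input is *balanced* if each value of $x_l$ occurs at most $3sw$ times and each value of $|y_l|$ at most $3sq$ times. Put $\gamma=11^{-s}$.

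**Lemma 6.1.** *We have $\mathbb E_{\mu_0}V-\mathbb E_{\mu_1}V\ge\gamma$. Under either distribution, $\operatorname{Var}V=O(1/N)$, and the input is balanced with probability $1-o(1)$.*

*Proof.* Only simple cells change, and none of them is vacant afterwards. The difference of the means is thus the probability that a given cell is initially simple and vacant. This equals

$$\left[\left(1-\tfrac1N\right)^{N-1}\cdot\tfrac12\cdot\left(1-\tfrac1{2N}\right)^N\right]^s\ge(4e)^{-s}\ge\gamma.$$

Given the marks, $V$ depends on $2sN$ independent initial items, and changing one affects at most two cells. Its conditional mean does not depend on the marks. The Efron–Stein inequality gives the variance bound.

The numbers of occurrences are binomial with means $2sw$ and $2sq$. Since $w\ge N^{10/s}$, a Chernoff bound and a union bound give balance. □

**Lemma 6.2.** *There are constants $C_0$ and $\epsilon>0$ with the following property. If $C_0N\le n\le4C_0N$, there are maps $x\mapsto X(x)$ and $y\mapsto Y(y)$ to attributes of length $n$, and a threshold $I_T$, such that with probability $1-o(1)$,*

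$$\hat I(X(x),Y(y))<I_T-\epsilon\ \text{ under }\mu_0,\qquad \hat I(X(x),Y(y))>I_T+\epsilon\ \text{ under }\mu_1.$$

*Each attribute consists of distinct integers with $O(\log n)$ bits.*

*Proof.* A *cluster* is a group of $k+1$ records. Let $R$ be a large constant. For every cell $(u,v)$, place the following records at the given offsets from $(100u,100v)$.

| Records | Offset |
|---|---|
| one single record, the *sensor* | $(0,0)$ |
| one cluster per negative item of the cell | $(2,2)$ |
| one cluster per positive item of the cell | $(2,50)$ |
| one cluster | $(4,4)$ |
| $R$ *filler* clusters at each offset | $(1,50)$, $(3,50)$, $(50,1)$, $(50,3)$ |

The record numbers are fixed in advance, with one cluster reserved for each item. Hence the first coordinates depend only on $x$ and the second only on $y$. Choose $C_0$ so that at least $k+1$ records remain, and put these at $(0,0)$.

Number the clusters and single records by $g=1,2,\dots$. Add $(3kg+j)/(40kn)$ to both coordinates of member $j\in\{0,\dots,k\}$ of group $g$. All shifts are at most $0.1$, and the values of each attribute are now distinct. Scaling by $40kn$ makes them integers without changing $\hat I$.

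In either coordinate, a cluster member is closer to its $k$ partners than to any other record. Both its marginal counts therefore equal $k$. The terms of the records near the origin do not depend on the input either. Only the sensors remain.

If a cell is not vacant, its sensor has $\delta^x,\delta^y\in[1.9,2.1]$. If it is vacant, both distances lie in $[3.9,4.1]$. The $x$-count includes the $(k+1)Rw$ filler records with $x$-offset $1$. It includes the equally many with $x$-offset $3$ exactly when the cell is vacant. On balanced inputs, it includes at most $(3s+2)(k+1)w$ further records. The same holds for the $y$-count, with $q$ in place of $w$. Since $\psi(z)=\ln z+O(1/z)$,

$$\Psi(\text{sensor})=\ln\big((k+1)^2R^2N\big)+2\ln2\cdot\mathbf 1[\text{vacant}]+O(s/R).$$

For large $R$, there is thus a number $I_*$ such that every balanced input satisfies

$$\left|\hat I-I_*+2\ln2\cdot\frac Nn\,V\right|\le\frac{\gamma N}{8n}.$$

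By Lemma 6.1, there are numbers $I_0,I_1$ with $I_1-I_0>\gamma N/n$ such that $|\hat I-I_i|\le\gamma N/(4n)$ with probability $1-o(1)$ under $\mu_i$. Take $I_T=(I_0+I_1)/2$ and $\epsilon=\gamma/(16C_0)\le\gamma N/(4n)$. □

### 6.2 A Single Cell

We next bound the effect of one hidden parity on a product $f(x)g(y)$. We start with a standard entropy estimate.

**Lemma 6.3.** *Let $\zeta$ be a vector of independent bits with mean $p$. Let $h(\zeta)\in[0,1]$ satisfy $\mathbb Eh\ge e^{-c}$, and let $0<\eta<1$. At most $2c/(p\eta^2)$ coordinates $l$ satisfy $\mathbb E[h\mid\zeta_l=1]<(1-\eta)\mathbb Eh$.*

*Proof.* The distribution with density $h/\mathbb Eh$ has relative entropy at most $c$. Since the original bits are independent, the relative entropies of the marginals add up to at most $c$. Each coordinate in question has new mean below $(1-\eta)p$, and so contributes at least $p\eta^2/2$. □

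Let $U$ be the disjoint union of layers $U_1,\dots,U_s$ of size $N+1$. For $l\in U$, let $\alpha_l\in\{0,1\}$ have mean $1/q$. Let $\beta_l\in\{0,1,-1\}$ take each nonzero value with probability $1/(2w)$. All these variables are independent. Write $\alpha^J=\prod_{l\in J}\alpha_l$, and likewise for $\beta$.

Let $Z_t$ count the sequences of $K$ distinct elements $l\in U_t$ that all satisfy $\alpha_l|\beta_l|=1$. Define

$$\sigma=\prod_{t=1}^s\sum_{l\in U_t}\alpha_l\beta_l,\qquad Z=\prod_{t=1}^s(1+Z_t).$$

We have $\mathbb EZ_t\le(N+1)N^{K-1}/N^K\le2$, so $\mathbb EZ\le3^s$.

**Lemma 6.4.** *For all functions $f(\alpha)$ and $g(\beta)$ with values in $[0,1]$,*

$$|\mathbb E[fg\sigma]|\le CK^{-s}\,\mathbb E[fgZ]+N^C\big(e^{-A}\,\mathbb Eg+e^{-B}\big).$$

*Proof.* *Step 1: Decomposing $f$.* Start with the remainder $f'=f$. While $\mathbb Ef'>e^{-A}$, choose an inclusion-maximal $F\subseteq U$ with

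$$\mathbb E[f'\mid\alpha^F=1]\ge2^{|F|}\,\mathbb Ef'.$$

Such a set exists because the empty set satisfies the inequality. Subtract the *piece* $\varphi=f'\alpha^F$ from $f'$. The support shrinks, so the process ends. The final remainder contributes at most $(N+1)^se^{-A}\mathbb Eg$.

Each piece satisfies $|F|\le2A$ and $\mathbb E[\varphi\mid\alpha^F=1]\ge e^{-A}$. Maximality of $F$ gives

$$\mathbb E[\varphi\alpha^M]\le(2/q)^{|M|}\,\mathbb E\varphi\qquad\text{whenever }M\cap F=\emptyset.\tag{5}$$

The pieces add up to at most $f$. It thus suffices to show for each piece that

$$|\mathbb E[\varphi g\sigma]|\le CK^{-s}\,\mathbb E[\varphi gZ]+N^Ce^{-B}\,\mathbb E\varphi.\tag{6}$$

*Step 2: Elements outside $F$.* Let $J$ range over the subsets of $F$ with at most one element per layer. Expanding $\sigma$ gives

$$\mathbb E[\varphi g\sigma]=\mathbb E\varphi\cdot\sum_J\mathbb E[g\beta^JP_J],\qquad P_J=\sum_M\frac{\mathbb E[\varphi\alpha^M]}{\mathbb E\varphi}\,\beta^M.$$

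Here $M$ consists of one element of $U_t\setminus F$ for each layer $t$ that $J$ misses. So $P_J$ is multilinear of degree $r=s-|J|$. By Equation 5, its coefficients lie in $[0,(2/q)^r]$.

The number of nonzero $\beta_l$ in a layer has mean at most $2q$. By a Chernoff bound, it is at most $5q$ in every layer, except with probability $se^{-q}$. Condition on any such support. Then $P_J$ is a polynomial in independent uniform signs with $\|P_J\|_2\le(20/q)^{r/2}$.

The Bonami inequality states that a polynomial of degree at most $r$ in such signs has $\|P\|_B\le(B-1)^{r/2}\|P\|_2$ for $B\ge2$ [11, Theorem 9.21]. By Markov's inequality,

$$|P_J|\le e\,(20B/q)^{r/2}\le CK^{-r},$$

except with total probability $(s+1)e^{-B}$. We always have $|P_J|\le(N+1)^s$, and there are at most $(N+2)^s$ sets $J$. Write $g_J=\mathbb E[\,g\cdot|\beta^J|\,]$, and call $J$ *heavy* if $g_J\ge e^{-B}$. Then

$$|\mathbb E[\varphi g\sigma]|\le CK^{-s}\sum_{J\text{ heavy}}K^{|J|}g_J\,\mathbb E\varphi+N^Ce^{-B}\,\mathbb E\varphi.\tag{7}$$

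*Step 3: Elements inside $F$.* Fix a heavy $J$. Draw $K-1$ independent uniform elements from each layer that $J$ meets, one after another. This gives a sequence $M$ of length $\ell\le sK$. For the prefix $M'$ drawn so far, track the two numbers

$$\mathbb E[\varphi\mid\alpha^{F\cup M'}=1]\qquad\text{and}\qquad\mathbb E\big[g\;\big|\;|\beta^{J\cup M'}|=1\big].$$

Call the next element *harmful* if it lies in $F\cup M'$, or if it multiplies one of these numbers by less than $1-1/(2sK)$.

Until a harmful element is drawn, both numbers keep at least half their initial values. They are thus at least $e^{-A-1}$ and $e^{-B-1}$. Apply Lemma 6.3 to the coordinates not yet fixed, after averaging $g$ over the signs. The number of harmful elements is at most

$$2A+sK+8s^2K^2\big((A+1)q+(B+1)w\big)=O(N/K^2).$$

So with probability $1-O(1/K)\ge1/2$, no harmful element is drawn. This leaves at least $N^\ell/2$ *good* sequences $M$. Since $\varphi\alpha^J=\varphi$, each of them satisfies

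$$\mathbb E\big[\varphi g\,\alpha^{J\cup M}|\beta^{J\cup M}|\big]\ge\tfrac12q^{-\ell}\,\mathbb E\varphi\cdot\tfrac12w^{-\ell}g_J.$$

The sum over all good $M$ is therefore at least $g_J\,\mathbb E\varphi/8$.

Let $T$ be the set of layers that $J$ meets. In each of them, insert the element of $J$ at one of the $K$ possible places in the sequence. This turns $(J,M)$ into $K^{|J|}$ terms of the expansion of $\prod_{t\in T}Z_t$. No term arises twice, because its elements in $F$ are exactly $J$. All terms are nonnegative. Summing over $J$ and $T$ yields

$$\sum_{J\text{ heavy}}K^{|J|}g_J\,\mathbb E\varphi\le8\,\mathbb E[\varphi gZ].$$

With Equation 7, this proves Equation 6. □

### 6.3 All Cells

For a measure $\nu$, we write $\nu(h)$ for the integral of $h$.

**Lemma 6.5.** *There are a nonnegative measure $\nu$ on inputs $(x,y)$ of total mass $O(1/N)$ and a nonnegative measure $\nu'$ on inputs $y$ of total mass at most $1$ such that, for all $f(x),g(y)$ with values in $[0,1]$,*

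$$|\mu_0(fg)-\mu_1(fg)|\le\nu(fg)+N^C\big(e^{-A}\nu'(g)+e^{-B}\big).$$

*Proof.* Pass from $\mu_0$ to $\mu_1$ in $N$ steps, enabling the reset in one more cell at each step. Consider the step for cell $(u,v)$. It has no effect unless this cell is simple.

Condition on that event, and on the identities and final values of all marked items outside the cell. This conditioning has the same probability before and after the step. It leaves a set $U$ with $N+1$ items per layer. One uniformly chosen item per layer is marked and lies in $(u,v)$. All other items of $U$ have independent uniform values.

For $l\in U$, put $\alpha_l=\mathbf 1[x_l=u]$ and $\beta_l=\operatorname{sign}(y_l)\,\mathbf 1[|y_l|=v]$. Relative to uniform values on $U$, the conditional densities before and after the step are

$$\Big(\frac N{N+1}\Big)^s\sum_J\alpha^J|\beta^J|\qquad\text{and}\qquad\Big(\frac N{N+1}\Big)^s\sum_J\alpha^J\big(|\beta^J|-\beta^J\big),$$

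where $J$ has one item from each layer. Their difference is $(N/(N+1))^s\sigma$. Under uniform values, $x_U$ and $y_U$ are independent. We may therefore apply Lemma 6.4 to the averages $\mathbb E[f\mid\alpha]$ and $\mathbb E[g\mid\beta]$.

Now sum over all steps and conditionings, weighting each conditioning by its probability. The terms $CK^{-s}\mathbb E[fgZ]$ add up to $\nu(fg)$ for a measure $\nu$ that does not depend on $f$ or $g$. Its mass is at most $CK^{-s}3^sN=O(1/N)$. The terms $\mathbb Eg$, divided by $N$, define $\nu'$ in the same way. □

### 6.4 Many Pairs

Give each attribute one of two types. In the *null table*, an attribute of type X equals $X(x)$ and an attribute of type Y equals $Y(y)$. Every attribute has its own independent uniform input. Consider an estimator that achieves the error $\epsilon$ of Lemma 6.2 with probability $2/3$, for each requested pair of each table.

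**Lemma 6.6.** *Let $q=Dw$, and let $b$ be an attribute of type Y with at least $D$ neighbors of type X in $G$. On the null table, the expected number of probes to the index of $b$ is $\Omega(B/\log n)$.*

*Proof.* Let $t$ be this expectation. Abort the estimator when it is about to exceed $100t$ probes to $b$. On the null table, this happens with probability at most $0.01$. The *transcript* $\Pi$ lists the addresses and contents of the probes to $b$. There are at most $e^\ell$ transcripts, with $\ell=O((t+1)\log n)$. Since $B/\log n\to\infty$, it suffices to refute $\ell\le B/100$.

*Choosing a neighbor.* Let $\rho$ comprise all random bits of the indexes and the estimator. Let $x^1,\dots,x^D$ be the inputs of $D$ neighbors of type X. They are independent, so their mutual informations with the transcript satisfy $\sum_iI(x^i;\Pi\mid\rho)\le\ell$. Since $B=DA$, some neighbor $a$ has an input $x$ with

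$$I(x;\Pi\mid\rho)\le A/100.\tag{8}$$

Let $y$ be the input of $b$. Say that a run *accepts* if it is not aborted and reports a value below $I_T$ for $\{a,b\}$. By Lemma 6.2, the null table is accepted with probability at least $2/3-0.01-o(1)$. Now draw $(x,y)$ from $\mu_1$, and keep all other inputs independent and uniform. This table is accepted with probability at most $1/3+o(1)$.

*Factoring transcripts.* Fix $\rho$, and let $z$ comprise the inputs of all attributes except $b$. A transcript $\pi$ occurs exactly when two conditions hold. The first is that the index of $b$ has the listed contents at the listed addresses. Let $g_\pi(y)$ be its indicator. The second is that the estimator, when supplied with these contents, requests exactly the listed addresses. This condition depends only on $z$, as does the resulting decision.

Let $p_\pi$ be the probability of the second condition, and discard transcripts with $p_\pi=0$. Let $f_\pi(x)$ be the probability, given $x$, that the second condition holds and the run accepts. The acceptance probability given $(x,y)$ is then $\sum_\pi f_\pi(x)g_\pi(y)$. For all $x$ and $y$,

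$$\sum_\pi f_\pi(x)g_\pi(y)\le1,\qquad\sum_\pi p_\pi g_\pi(y)=1.\tag{9}$$

*Truncating.* Put $\Lambda=e^{A/2}$ and $\tilde f_\pi=\min(f_\pi,\Lambda p_\pi)$. On the null table, let $h_\pi$ be the density of $x$ given $\Pi=\pi$, relative to the uniform distribution. Then $f_\pi\le p_\pi h_\pi$. Replacing $f_\pi$ by $\tilde f_\pi$ thus lowers the null acceptance probability by at most $\Pr[h_\Pi(x)>\Lambda]$.

Averaged over $\rho$, the mean of $\ln h_\Pi(x)$ is the left side of Equation 8. Its negative part has mean at most $1$, because $-h\ln h\le1$. By Markov's inequality, the average loss is at most

$$\frac{A/100+1}{A/2}=0.02+o(1).$$

*Comparing.* Apply Lemma 6.5 to $\tilde f_\pi/(\Lambda p_\pi)$ and $g_\pi$. Multiply by $\Lambda p_\pi$ and sum over $\pi$. By Equation 9,

$$\sum_\pi\big(\mu_0(\tilde f_\pi g_\pi)-\mu_1(\tilde f_\pi g_\pi)\big)\le O(1/N)+N^C\Lambda\big(e^{-A}+e^{\ell-B}\big).$$

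This is $o(1)$ uniformly in $\rho$, since $B\ge A\ge N^{2/s}$ and $\ell\le B/100$. Average over $\rho$ and use $\tilde f_\pi\le f_\pi$ under $\mu_1$. We obtain $2/3-0.03\le1/3+o(1)$, a contradiction. □

**Theorem 6.7.** *For every $k\ge1$ and $0<\delta<1$, there are $\epsilon>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all graphs $G$. Consider any estimator that uses per-attribute indexes with $O(\log n)$-bit words and addresses. Suppose that on every table, it estimates $\hat I$ within $\epsilon$ with probability at least $2/3$ for each pair of $G$. Then it makes at least $\Phi(G)\,n^{-\delta}$ expected probes on some table of $O(\log n)$-bit integers.*

*Proof.* Group the attributes of positive degree by the power of two $\Delta$ with $\Delta\le\min(\deg a,n)<2\Delta$. Some group $\mathcal S$ satisfies $|\mathcal S|\sqrt{n\Delta}=\Omega(\Phi/\log n)$.

Take a maximum cut of $G$. Every attribute has at least half its neighbors on the opposite side. Assign type Y to a side that contains at least half of $\mathcal S$, and type X to the other side. Set

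$$D=\min\big(\lceil\Delta/2\rceil,\lfloor n^{1-\delta}\rfloor\big),\qquad w=\left\lfloor\sqrt{n/(C_0D)}\right\rfloor,\qquad q=Dw.$$

For large $n$, we have $C_0N\le n\le4C_0N$. Moreover, $w=\Omega(n^{\delta/2})$ and $K=O(n^{\delta/20})$, so $w\ge K^5$.

Lemma 6.6 applies to at least $|\mathcal S|/2$ attributes of the same null table. Since $q=\Omega(\sqrt{n\Delta}\,n^{-\delta/2})$, the expected total number of probes is

$$\Omega\left(\frac{|\mathcal S|\,q}{K^4\log n}\right)=\Omega\left(\frac{\Phi\,n^{-7\delta/10}}{\log^2n}\right).$$

This exceeds $\Phi\,n^{-\delta}$ for large $n$. Some table in the support costs at least the average. □

The proof only compares estimates with $I_T$. The bound therefore also holds for queries with this threshold, even if pairs within $\epsilon$ of it may be classified either way.

### 6.5 Discussion

For a sufficiently small constant error, Theorems 5.2 and 6.7 give the following numbers of probes, up to $n^\delta$ and logarithmic factors.

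| Requested pairs | IMIE | Optimal |
|---|---|---|
| one target and $d-1$ features | $d\sqrt n$ | $d\sqrt n$ |
| $\Delta\le n$ partners per attribute | $d\Delta\sqrt n$ | $d\sqrt{\Delta n}$ |
| all pairs, $d\le n$ | $d^2\sqrt n$ | $d^{3/2}\sqrt n$ |

The last row also describes time, since $d^2\le d^{3/2}\sqrt n$ for $d\le n$. For $\epsilon=1/\log n$, the optimal number of probes is $\Phi\cdot n^{\pm o(1)}$ for every graph.

The costs listed for IMIE occur on independent uniform attributes in $[0,1]$. With probability at least $3/4$, a record has no neighbor within distance $1/(4\sqrt n)$. With probability $1-o(1)$, both strips of that radius hold $\Omega(\sqrt n)$ records. The search of IMIE must exhaust one of them.

## 7 CONCLUSIONS

With per-attribute indexes and a small constant error, the worst-case number of probes for approximating KSG values is governed by the square roots of the degrees in the graph of requested pairs. The sorted arrays of Vollmer and Böhm are nearly optimal indexes for every such graph. Their search is nearly optimal for one target and many features. For a full matrix with $d\le n$, it can be accelerated by a factor of about $\sqrt d$, and by essentially no more.

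Our lower bound needs an error that shrinks with $\delta$, and it does not determine the dependence on $\epsilon$. For sparse graphs, our running time has a term $d^2/\epsilon^2$ that the lower bound does not match. We have not evaluated the estimator experimentally.

## REFERENCES

[1] Rasmus Resen Amossen, Andrea Campagna, and Rasmus Pagh. 2010. Better size estimation for sparse matrix products. In *APPROX/RANDOM*.

[2] Alexandr Andoni, Tal Malkin, and Negev Shekel Nosatzki. 2018. Two party distribution testing: Communication and security. arXiv:1811.04065.

[3] Paul B. Callahan and S. Rao Kosaraju. 1995. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM* 42, 1, 67–90.

[4] Mika Göös and Siddhartha Jain. 2022. Communication complexity of collision. In *APPROX/RANDOM*. arXiv:2208.00029.

[5] Mika Göös, Shachar Lovett, Raghu Meka, Thomas Watson, and David Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 5, 1835–1869.

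[6] Parikshit Gopalan, Raghu Meka, Prasad Raghavendra, Mihir Singhal, and Avi Wigderson. 2025. The communication complexity of distributed estimation. arXiv:2511.21015.

[7] Hartmut Klauck. 2010. A strong direct product theorem for disjointness. In *STOC*.

[8] Alexander Kraskov, Harald Stögbauer, and Peter Grassberger. 2004. Estimating mutual information. *Phys. Rev. E* 69, 6, 066138.

[9] Konstantin Kutzkov and Rasmus Pagh. 2014. Consistent subset sampling. arXiv:1404.4693.

[10] Peter Bro Miltersen, Noam Nisan, Shmuel Safra, and Avi Wigderson. 1998. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1, 37–49.

[11] Ryan O'Donnell. 2014. *Analysis of Boolean Functions.* Cambridge University Press.

[12] Alexander A. Razborov. 1992. On the distributional complexity of disjointness. *Theor. Comput. Sci.* 106, 2, 385–390.

[13] Aécio Santos, Flip Korn, and Juliana Freire. 2024. Efficiently estimating mutual information between attributes across tables. arXiv:2403.15553.

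[14] Pravin M. Vaidya. 1989. An O(n log n) algorithm for the all-nearest-neighbors problem. *Discrete Comput. Geom.* 4, 101–115.

[15] Elad Verbin and Wei Yu. 2011. The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*.

[16] Michael Vollmer and Klemens Böhm. 2019. Iterative estimation of mutual information with error bounds. In *EDBT*.

[17] Michael Vollmer, Ignaz Rutter, and Klemens Böhm. 2018. On complexity and efficiency of mutual information estimation on static and dynamic data. In *EDBT*. 49–60.

[18] Guangxu Yang and Jiapeng Zhang. 2024. Communication lower bounds for collision problems via density increment arguments. In *STOC*.
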